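\documentclass[11pt]{article}
\usepackage{amsmath, amsthm}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newcommand{\Cov}{{\rm Cov}}
\newcommand{\dd}{\,{\rm d}}

\begin{document}
\title{Convexity in the Prior Weight for Bayesian Bandits with Exponential Family Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a Bayesian bandit in which one arm yields observations from a one-parameter exponential family and carries a conjugate prior. Yu (2011) proved that, with the prior mean held fixed, the maximum expected payoff is a decreasing function of the prior weight. We show that this function is also convex, so that each further unit of prior information lowers the value by no more than the previous unit did. Convexity is established (i) for every exponential family, when there are two arms and the discount sequence is decreasing; (ii) for Bernoulli, Poisson, exponential and normal observations, with any number of arms and any discount sequence. With no restriction on the family, the number of arms or the discounting, the value is convex in the cube of the prior weight. In (i) and (ii) the prior weight cannot be replaced by a strictly concave function of itself. The proofs follow the solution of a Stein equation through the dynamic programming recursion.
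\end{abstract}

\section{Introduction}
In a finite-horizon bandit problem one of several stochastic processes, called arms, is observed at each of $n$ stages, and the choice of arm may depend on everything seen so far. If $Z_i$ is the observation made at stage $i$, the payoff is $\sum_{i=1}^n a_iZ_i$, where the discount sequence $A_n=(a_1,\ldots,a_n)$ has nonnegative entries. In the Bayesian formulation (Berry and Fristedt 1985) unknown parameters have prior distributions, and the value of the bandit is the largest expected payoff that a strategy can attain.

When an arm follows an exponential family, a conjugate prior is described by its mean, which is the immediate expected payoff, and its weight $\tau$, which acts as a prior sample size. At a fixed mean, the dependence of the value on $\tau$ measures what exploration is worth. Gittins and Wang (1992) showed that the Gittins index decreases in $\tau$ for Bernoulli and normal arms, and Yao (2006) sharpened the normal case. The main theorem of Yu (2011, Theorem 2) states that the value itself decreases in $\tau$, for every one-parameter exponential family and every discount sequence. The same paper treats certain nonconjugate priors through the relative log-concavity order; see also Yu (2017). Recently Bayraktar and Wang (2026), settling a conjecture of Ekstr\"om and Wang (2021), showed for general priors that the transition law of a posterior statistic decreases in the convex order as information accumulates, and that it preserves convexity in the current value of the statistic.

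These results give the direction in which information moves the value. This paper determines the curvature. Diminishing effects of information cannot be taken for granted, as the nonconcavity result of Radner and Stiglitz (1984) shows in a related setting. Nevertheless, writing $v(\tau)$ for the value at a fixed prior mean, we prove that:
\begin{enumerate}
\item[(i)] $v$ is decreasing and convex in $\tau$ for every exponential family, if there are two arms and $A_n$ is decreasing (Theorem~\ref{thm:two});
\item[(ii)] the same is true for any number of arms and any $A_n$ in the four standard examples listed by Yu (2011), namely Bernoulli, Poisson, exponential and normal observations (Theorems~\ref{thm:bern} and \ref{thm:exp});
\item[(iii)] in all cases $v$ is decreasing and convex in $\tau^3$, and the strategy that is optimal at weight $\tau$ earns at least $v(\tau)$, without modification, at every smaller weight (Theorem~\ref{thm:general}).
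\end{enumerate}
The competing arms may be arbitrary integrable processes. Statement (i) covers uniform discounting, and it implies convexity for any number of independent exponential family arms under geometric discounting. We know of no earlier result on convexity of the value in the prior weight.

Our method is to fix an optimal strategy, regard its expected payoff as a function of the unknown parameter, and solve the Stein equation of the prior for this function. The solution obeys a simple recursion, and it gives the derivatives of the expected payoff in $\tau$ as covariances.

Section~2 introduces the model and the Stein transform, and Section~3 derives the recursion. Section~4 proves (i) and (iii). Statement (ii) is proved in Section~5 for Bernoulli and Poisson observations and in Section~6 for exponential and normal observations. Section~7 shows that the scale $\tau$ is best possible, and that even monotonicity fails for two-parameter families. Section~8 describes what remains open.

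\section{Preliminaries}
The words increasing and decreasing are used in the weak sense. Given $\theta$, observations from arm 1 are i.i.d.\ with density
$$f(x|\theta)=e^{\theta x-\psi(\theta)},\quad \theta\in\Theta,$$
relative to a $\sigma$-finite measure $\nu$ on $\mathbf{R}$ that is not a point mass. We take the natural parameter space $\Theta$ to be a nonempty open interval; this is the usual condition under which the formula for the prior mean below is valid. Let $\mathcal{K}$ be the interior of the convex hull of the support of $\nu$. The mean $\mu(\theta)=\psi'(\theta)$ is an increasing bijection from $\Theta$ to $\mathcal{K}$. For $\tau>0$ and $\gamma/\tau\in\mathcal{K}$, the $(\gamma,\tau)$ prior has Lebesgue density
$$\pi_{\gamma,\tau}(\theta)\propto e^{\gamma\theta-\tau\psi(\theta)}.$$
It is proper and unimodal, and it vanishes at both ends of $\Theta$ (Diaconis and Ylvisaker 1979; Brown 1986). An observation $x$ turns it into the $(\gamma+x,\tau+1)$ prior. We write $E_{\gamma,\tau}$ and $\Cov_{\gamma,\tau}$ for the joint law of $\theta$ and an observation $X$ from arm 1. Since $\pi_{\gamma,\tau}'=-(\tau\mu-\gamma)\pi_{\gamma,\tau}$, the prior mean is $E_{\gamma,\tau}\mu=\gamma/\tau$, and
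\begin{equation}
\label{ibp}
\tau\,\Cov_{\gamma,\tau}(\mu,g)=E_{\gamma,\tau}\,g'
\end{equation}
for smooth $g$ such that both sides exist and $g\pi_{\gamma,\tau}$ vanishes at the ends of $\Theta$.

There are finitely many other arms. Their successive observations are arbitrary integrable random variables, jointly independent of $\theta$ and arm 1. The state of the problem consists of $(\gamma,\tau)$, the history of the other arms, and the remaining discount sequence. We suppress the history and denote the value by $V(\gamma,\tau;A_n)$. Put $A_n^1=(a_2,\ldots,a_n)$. By {\it the} optimal strategy we mean the one obtained by backward induction, with ties resolved in favor of the arm with the lowest label. Its continuation from any state is the optimal strategy for that state.

The {\it payoff function} of a strategy is $R(\theta)=E[\sum_i a_iZ_i|\theta]$. Because $X$ is stochastically increasing in $\theta$, the conditional mean of its negative part decreases in $\theta$ and that of its positive part increases. Hence $E[\,|X|\,|\theta]\leq c(1+|\mu(\theta)|)$ for some $c$, and all payoff functions satisfy
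\begin{equation}
\label{growth}
|R(\theta)|\leq c\,(1+|\mu(\theta)|)
\end{equation}
with a constant that does not depend on the strategy. In the same way, $E_{\gamma,\tau}|\mu|$ grows at most linearly in $|\gamma|$ for fixed $\tau$.

For a measurable $R$ satisfying (\ref{growth}), define its {\it Stein transform} by
$$S_{\gamma,\tau}R(\theta)=\frac{1}{\pi_{\gamma,\tau}(\theta)}\int_{s>\theta}\{R(s)-E_{\gamma,\tau}R\}\,\pi_{\gamma,\tau}(s)\dd s.$$
Then $u=S_{\gamma,\tau}R$ solves $(\tau\mu-\gamma)u-u'=R-E_{\gamma,\tau}R$, which is the Stein equation of the prior in the density approach of Stein, Diaconis, Holmes and Reinert (2004). The transform is linear, with $S_{\gamma,\tau}1=0$ and $S_{\gamma,\tau}\mu=1/\tau$. Lemma~\ref{lem:stein} collects the properties we need.

\begin{lemma}
\label{lem:stein}
Let $R$ satisfy (\ref{growth}) and let $u=S_{\gamma,\tau}R$.
\begin{enumerate}
\item
The function $u$ is bounded and continuous, and for any other prior $(\tilde\gamma,\tilde\tau)$,
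\begin{equation}
\label{change}
E_{\tilde\gamma,\tilde\tau}R=E_{\gamma,\tau}R+E_{\tilde\gamma,\tilde\tau}\left[\{\tilde\gamma-\gamma-(\tilde\tau-\tau)\mu\}\,u\right].
\end{equation}
\item
If $R$ is increasing, then $u\geq 0$.
\item
If $R(\theta)=E[\phi(X)|\theta]$, where $\phi$ is convex on $\bar{\mathcal{K}}$ with at most linear growth, then $S_{\gamma,\tau}R(\theta)$ increases in both $\theta$ and $\gamma$.
\item
Suppose $R(\theta)=E[R_X(\theta)|\theta]$, where $R_x(\theta)$ is jointly measurable and satisfies (\ref{growth}) uniformly in $x$. Put $u_x=S_{\gamma+x,\tau+1}R_x$, $w(x)=E_{\gamma+x,\tau+1}R_x$ and $G(\theta)=E[w(X)|\theta]$. Then
$$u(\theta)=E[u_X(\theta)|\theta]+S_{\gamma,\tau}G(\theta).$$
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\pi=\pi_{\gamma,\tau}$ and $\tilde\pi=\pi_{\tilde\gamma,\tilde\tau}$. Near either end of $\Theta$, the function $|R-E_{\gamma,\tau}R|$ is at most a constant times $|\tau\mu-\gamma|=|\pi'|/\pi$. Integrating from that end shows that $u$ is bounded. Continuity is clear. Almost everywhere,
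$$(u\tilde\pi)'=-(R-E_{\gamma,\tau}R)\tilde\pi+\{\tilde\gamma-\gamma-(\tilde\tau-\tau)\mu\}u\tilde\pi,$$
and integration over $\Theta$ gives (\ref{change}). Part 2 holds because $\pi(\theta)u(\theta)$ is the covariance of $R$ and the indicator of $(\theta,\infty)$.

For Part 3, we first recall why $R$ is a convex function of $\mu$ (compare Shaked 1980). Let $\theta_1<\theta_2<\theta_3$ and $\mu(\theta_2)=c\mu(\theta_1)+(1-c)\mu(\theta_3)$. The signed density
$$d(x)=cf(x|\theta_1)+(1-c)f(x|\theta_3)-f(x|\theta_2)$$
integrates affine functions to zero. The ratio $d(x)/f(x|\theta_2)$ is convex and tends to infinity as $x\to\pm\infty$, so $\{x\in\bar{\mathcal{K}}:d(x)\leq 0\}$ is a nondegenerate compact interval. If $L$ is the affine function agreeing with $\phi$ at its end points, then $(\phi-L)d\geq 0$. Thus $\int\phi(x)d(x)\dd\nu(x)\geq0$, which is the asserted convexity. In other words, $R'/\mu'$ is increasing.

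Let $F_\gamma$ be the distribution function of the prior and $\bar F_\gamma=1-F_\gamma$. Since $R$ is the sum of two monotone integrable functions, Fubini's theorem gives Hoeffding's covariance formula
$$\pi(\theta)u(\theta)=\int_\Theta F_\gamma(\theta\wedge s)\bar F_\gamma(\theta\vee s)R'(s)\dd s.$$
The same formula holds with $\mu$ in place of $R$ and $1/\tau$ in place of $u$. Therefore $\tau u(\theta)$ is the mean of $R'/\mu'$ under the probability density proportional to
\begin{equation}
\label{kernel}
F_\gamma(\theta\wedge s)\bar F_\gamma(\theta\vee s)\mu'(s),\quad s\in\Theta.
\end{equation}
Raising $\theta$ to $\tilde\theta$ multiplies (\ref{kernel}) by a continuous function of $s$ that is proportional to $F_\gamma/\bar F_\gamma$ on $[\theta,\tilde\theta]$ and constant on each side of this interval. Raising $\gamma$ to $\tilde\gamma$ multiplies it by $(F_{\tilde\gamma}/F_\gamma)(\theta\wedge s)\,(\bar F_{\tilde\gamma}/\bar F_\gamma)(\theta\vee s)$. Both multipliers increase in $s$, the second because the likelihood ratio order implies the hazard rate and reversed hazard rate orders (Shaked and Shanthikumar 2007, Section 1.C). Hence the distribution defined by (\ref{kernel}) increases stochastically in $\theta$ and in $\gamma$, and Part 3 follows.

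For Part 4, note that $w$ has at most linear growth, so $G$ satisfies (\ref{growth}). With $f(x)$ the marginal density of $X$, we have $\pi(s)f(x|s)=f(x)\pi_{\gamma+x,\tau+1}(s)$. Thus $R-G$ has prior mean zero, and
$$\int_{s>\theta}(R-G)\pi\dd s=\int f(x)\pi_{\gamma+x,\tau+1}(\theta)u_x(\theta)\dd\nu(x)=\pi(\theta)E[u_X(\theta)|\theta].\qedhere$$
\end{proof}

\section{The transform of an optimal strategy}
From now on $R$ is the payoff function of the optimal strategy at the current state, and $u=S_{\gamma,\tau}R$. A subscript $x$ or $X$ refers to the state reached after an observation from arm 1, and a subscript $Y$ to the state reached after an observation from another arm. If the optimal strategy starts with another arm, then $R$ is a constant plus the average of $R_Y$ over $Y$, so
\begin{equation}
\label{rec2}
u(\theta)=E\,u_Y(\theta).
\end{equation}
If it starts with arm 1, put $W(\cdot)=V(\cdot,\tau+1;A_n^1)$. Part 4 of Lemma~\ref{lem:stein} gives
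\begin{equation}
\label{rec1}
u(\theta)=\frac{a_1}{\tau}+E[u_X(\theta)|\theta]+S_{\gamma,\tau}G_\gamma(\theta),\qquad G_\gamma(\theta)=E[W(\gamma+X)|\theta].
\end{equation}
The strategy that is optimal for $(\gamma,\tau)$ may also be used when the prior is $(\gamma+z,\tau)$. By (\ref{change}), therefore,
\begin{equation}
\label{mimic}
V(\gamma+z,\tau;A_n)\geq V(\gamma,\tau;A_n)+z\,E_{\gamma+z,\tau}\,u.
\end{equation}

Proposition~\ref{prop:cov} says that $u$ is positively correlated with every increasing function of $\theta$. The convexity in Part 3 is Proposition 2 of Yu (2011), which comes out of the same induction.

\begin{proposition}
\label{prop:cov}
At every state the following hold.
\begin{enumerate}
\item $0\leq u\leq\tau^{-1}\sum_{i=1}^n a_i$.
\item $\Cov_{\gamma,\tau}(u,g)\geq0$ for every increasing integrable $g$.
\item $V(\gamma,\tau;A_n)$ is convex in $\gamma$, and $E_{\gamma,\tau}u$ is a subgradient at $\gamma$.
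\end{enumerate}
\end{proposition}
\begin{proof}
Part 2 with $g(\theta)=ze^{z\theta}$ gives $zE_{\gamma+z,\tau}u\geq zE_{\gamma,\tau}u$. Together with (\ref{mimic}), this shows that Part 2 implies Part 3 for the same $n$. We prove Parts 1 and 2 by induction, starting from $n=0$, where $u=0$. Both are preserved by (\ref{rec2}), so suppose arm 1 is pulled first.

Write $W'(\gamma+x)=E_{\gamma+x,\tau+1}u_x$ for the subgradient supplied by the induction hypothesis. It is increasing and, like $u_x$, takes values in $[0,b]$ with $b=\sum_{i\geq2}a_i/(\tau+1)$. Hence $G_\gamma$ and $b\mu-G_\gamma$ are increasing, and $0\leq S_{\gamma,\tau}G_\gamma\leq b/\tau$ by Part 2 of Lemma~\ref{lem:stein}. Now Part 1 follows from (\ref{rec1}). Define
\begin{equation}
\label{kdef}
k(\theta)=E[W'(\gamma+X)|\theta]+S_{\gamma,\tau}G_\gamma(\theta).
\end{equation}
Both terms are bounded and increasing, the second by Part 3 of Lemma~\ref{lem:stein}. Insert (\ref{rec1}) in $\Cov_{\gamma,\tau}(u,g)$, and decompose the covariance of $u_X(\theta)$ and $g(\theta)$ by conditioning on $X$. For any integrable $g$ we obtain
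\begin{equation}
\label{decomp}
\Cov_{\gamma,\tau}(u,g)=E_{\gamma,\tau}\left[\Cov_{\gamma+X,\tau+1}(u_X,g)\right]+\Cov_{\gamma,\tau}(k,g).
\end{equation}
If $g$ is increasing, the first term on the right is nonnegative by the induction hypothesis, and the second is nonnegative because $k$ is increasing.
\end{proof}

For two arms and a decreasing discount sequence much more is true: $u$ itself is increasing. The proof applies the Stein transform to a conditional version of the identity of Berry (1972) for the advantage of one arm over the other.

\begin{proposition}
\label{prop:mono}
Suppose there are two arms and $A_n$ is decreasing. Then $u(\theta)$ increases in $\theta$ and, for each fixed $\theta$, in $\gamma$.
\end{proposition}
\begin{proof}
Let $R^i$ be the payoff function of pulling arm $i$ and then following the optimal strategy, and let $u^i=S_{\gamma,\tau}R^i$. Thus $u^1$ and $u^2$ are the right sides of (\ref{rec1}) and (\ref{rec2}), respectively. Put
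$$D=R^1-R^2,\qquad \Delta=E_{\gamma,\tau}D,\qquad \delta=u^1-u^2.$$
Then $u=u^1$ if $\Delta\geq0$, and $u=u^2$ otherwise. We show by induction that (a) $\Delta$ increases in $\gamma$; (b) $\delta\geq0$; (c) $u^1$ and $u^2$ increase in $\theta$ and $\gamma$. These imply the proposition, because as $\gamma$ grows $u$ can only switch from $u^2$ to the larger function $u^1$.

Let $r$ be the conditional mean of the next observation from arm 2. For $n=1$ we have $D=a_1(\mu-r)$, $u^1=a_1/\tau$ and $u^2=0$, and the claims are clear. Let $n\geq2$. Pulling each arm once leads to the same state in either order. Substituting $R_x=R_x^2+1\{\Delta_x\geq0\}D_x$ in $R^1$ and $R_Y=R_Y^1-1\{\Delta_Y<0\}D_Y$ in $R^2$ therefore gives
\begin{equation}
\label{berry}
D(\theta)=(a_1-a_2)(\mu(\theta)-r)+E[1\{\Delta_X\geq0\}D_X(\theta)|\theta]+E[1\{\Delta_Y<0\}D_Y(\theta)].
\end{equation}
Averaging over the prior yields Berry's identity
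$$\Delta=(a_1-a_2)(\gamma/\tau-r)+E_{\gamma,\tau}\max\{\Delta_X,0\}+E\min\{\Delta_Y,0\}.$$
As in Yu (2011, Proposition 1), (a) follows because $\gamma+X$ is stochastically increasing in $\gamma$. Next apply $S_{\gamma,\tau}$ to (\ref{berry}). With $H(\theta)=E[\max\{\Delta_X,0\}|\theta]$, Part 4 of Lemma~\ref{lem:stein} gives
$$\delta(\theta)=\frac{a_1-a_2}{\tau}+E[1\{\Delta_X\geq0\}\delta_X(\theta)|\theta]+S_{\gamma,\tau}H(\theta)+E[1\{\Delta_Y<0\}\delta_Y(\theta)].$$
By the induction hypothesis $\Delta_x$ increases in $x$, so $H$ is increasing and $S_{\gamma,\tau}H\geq0$. The other three terms are also nonnegative, which proves (b).

For $u^2$, claim (c) is immediate from the induction hypothesis. For $u^1$, the second term in (\ref{rec1}) increases in $\theta$ and $\gamma$, since $u_x(\theta)$ increases in $\theta$ and in $\gamma+x$, and $X$ is stochastically increasing in $\theta$. The third term increases in $\theta$ by Part 3 of Lemma~\ref{lem:stein}. If $\gamma<\tilde\gamma$, convexity of $W$ makes $W(\tilde\gamma+x)-W(\gamma+x)$ increasing in $x$, so $G_{\tilde\gamma}-G_\gamma$ is increasing. Parts 2 and 3 of Lemma~\ref{lem:stein} then give
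$$S_{\tilde\gamma,\tau}G_{\tilde\gamma}\geq S_{\tilde\gamma,\tau}G_\gamma\geq S_{\gamma,\tau}G_\gamma.$$
This completes the proof of (c).
\end{proof}

\section{Convexity}
Fix the prior mean $m\in\mathcal{K}$ and define
$$v(\tau)=V(m\tau,\tau;A_n),\quad\tau>0.$$
We abbreviate $E_{m\sigma,\sigma}$ to $E_\sigma$, and similarly for covariances. Let $U(\theta)$ be $\psi(\theta)-m\theta$ minus its minimum value, which is attained at a point $\theta_0$. Then $U$ is convex and nonnegative, $U'=\mu-m$, and the prior with weight $\sigma$ is $e^{-\sigma U}/M(\sigma)$, where $M(\sigma)=\int e^{-\sigma U}\dd\theta$. Set $U=\infty$ outside $\Theta$. By convexity, $\sigma U(\theta_0+s/\sigma)$ decreases in $\sigma$ for each $s$. Hence
\begin{equation}
\label{norm}
\sigma M(\sigma)=\int e^{-\sigma U(\theta_0+s/\sigma)}\dd s\quad\mbox{increases in }\sigma,
\end{equation}
and taking the logarithmic derivative shows that $E_\sigma U\leq1/\sigma$.

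Let $R$ and $u$ correspond to the optimal strategy at weight $\tau$, and let $J(\sigma)=E_\sigma R$ be the expected payoff of this fixed strategy at weight $\sigma$. The function $J$ is smooth, $J\leq v$, and $J(\tau)=v(\tau)$. By (\ref{change}),
\begin{equation}
\label{J}
J(\sigma)=v(\tau)+(\tau-\sigma)C(\sigma),\qquad C(\sigma)=E_\sigma[U'u].
\end{equation}
Because $U$ tends to infinity at both ends of $\Theta$, we have $E_\sigma U'=E_\sigma[U'U]=0$. Differentiating (\ref{J}) therefore gives
\begin{equation}
\label{derivs}
J'(\tau)=-\Cov_\tau(u,U'),\qquad J''(\tau)=2\,\Cov_\tau\left(u,\,U'(U-E_\tau U)\right).
\end{equation}

The next lemma passes from $J$ to $v$. It is a standard envelope argument; Bayraktar and Wang (2026) use the same device to obtain convexity in the posterior statistic.

\begin{lemma}
\label{lem:touch}
If $J''(\tau)\geq0$ for every choice of $\tau$, then $v$ is convex. If $J''(\tau)\geq2J'(\tau)/\tau$ for every choice of $\tau$, then $v$ is a convex function of $\tau^3$.
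\end{lemma}
\begin{proof}
By (\ref{growth}), $|v(\sigma)-v(\tau)|\leq c\int(1+|\mu|)\,|\pi_{m\sigma,\sigma}-\pi_{m\tau,\tau}|\dd\theta$, so $v$ is continuous. Let $\epsilon>0$ and let $L$ be affine. A local maximum of $v(\sigma)+\epsilon\sigma^2-L(\sigma)$ at $\tau$ would also be a local maximum of $J(\sigma)+\epsilon\sigma^2-L(\sigma)$, which is impossible if $J''(\tau)\geq0$. Thus $v(\sigma)+\epsilon\sigma^2$ lies below all its chords, and we let $\epsilon\downarrow0$. For the second claim use the variable $\sigma^3$, with respect to which the second derivative of $J$ is $(J''-2J'/\sigma)/(9\sigma^4)$.
\end{proof}

Theorem~\ref{thm:general} strengthens Theorem 2 of Yu (2011) without restricting the family or the discounting.

\begin{theorem}
\label{thm:general}
For every exponential family, any number of arms and any $A_n$, the value $v(\tau)$ is a decreasing convex function of $\tau^3$. Moreover, the optimal strategy at weight $\tau$ has expected payoff at least $v(\tau)$ at every weight $\sigma\leq\tau$.
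\end{theorem}
\begin{proof}
For $\sigma\leq\tau$ the function $U'e^{(\tau-\sigma)U}$ is increasing and has mean zero under $E_\tau$. By Proposition~\ref{prop:cov},
$$C(\sigma)=\frac{M(\tau)}{M(\sigma)}\,\Cov_\tau\left(u,\,U'e^{(\tau-\sigma)U}\right)\geq0.$$
Thus $v(\sigma)\geq J(\sigma)\geq v(\tau)$, and $J'(\tau)\leq0$. The function $U'U$ is also increasing, so (\ref{derivs}) gives
$$J''(\tau)\geq2(E_\tau U)J'(\tau)\geq2J'(\tau)/\tau.$$
Lemma~\ref{lem:touch} completes the proof.
\end{proof}

A decreasing convex function that takes a value twice is constant from there on. This gives a strict form of monotonicity.

\begin{corollary}
If $v(\tau)>\lim_{\sigma\to\infty}v(\sigma)$, then $v$ is strictly decreasing on $(0,\tau]$.
\end{corollary}

Proposition~\ref{prop:cov} does not give $J''(\tau)\geq0$, because the function $U'(U-E_\tau U)$ in (\ref{derivs}) is strictly decreasing near $\theta_0$. For our main result we use Proposition~\ref{prop:mono} instead.

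\begin{theorem}
\label{thm:two}
Suppose there are two arms and $A_n$ is decreasing. Then, for every exponential family, $v(\tau)$ is a decreasing convex function of $\tau\in(0,\infty)$.
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:mono}, the bounded continuous function $u$ is increasing. Integration by parts gives
$$C(\sigma)=\frac{1}{\sigma M(\sigma)}\int_\Theta e^{-\sigma U(\theta)}\dd u(\theta).$$
The integral is nonnegative and decreases in $\sigma$, and the denominator increases by (\ref{norm}). Hence $C$ is nonnegative and decreasing. It follows from (\ref{J}) that, for all $\sigma>0$,
$$v(\sigma)\geq v(\tau)+(\tau-\sigma)C(\sigma)\geq v(\tau)+(\tau-\sigma)C(\tau).$$
So $v$ has a supporting line with nonpositive slope at every $\tau$.
\end{proof}

{\bf Remark.} Convexity is preserved by pointwise limits. When all arms are exponential family arms with conjugate priors, our theorems therefore extend by truncation to summable infinite discount sequences. Theorem~\ref{thm:two} also covers any number of such arms, assumed independent, under infinite-horizon geometric discounting. By the theorem of Gittins and Jones (1974), it is then optimal always to pull an arm with the largest index, where each index depends only on the posterior of its own arm. The order in which the other arms are pulled among themselves is thus unaffected by arm 1. They can be merged into a single process, which Theorem~\ref{thm:two} allows as arm 2.

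\section{Bernoulli and Poisson bandits with general discounting}
The proof of Proposition~\ref{prop:mono} needs two arms and a decreasing $A_n$. In this section and the next, both assumptions are removed from Theorem~\ref{thm:two} for the standard families.

\begin{theorem}
\label{thm:bern}
If arm 1 has Bernoulli, binomial or Poisson observations, then $v(\tau)$ is decreasing and convex in $\tau$ for any number of arms and any $A_n$.
\end{theorem}

We first give a criterion that applies to any family. The idea is to run an induction on (\ref{decomp}) with a test function that changes with the current weight $t$. Fix the initial prior $(m\tau,\tau)$ and define
\begin{equation}
\label{ell}
\ell=U-E_\tau U+\frac1\tau,\qquad g_t=(\mu-m)\left(\ell-\frac1t\right),\qquad h_t=g_t-\frac{\mu}{t+1}.
\end{equation}
Note that $\ell'=\mu-m$, $E_\tau\ell=1/\tau$, and $J''(\tau)=2\,\Cov_\tau(u,g_\tau)$.

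\begin{lemma}
\label{lem:crit}
Suppose that, whenever the optimal strategy pulls arm 1 at a posterior $(\gamma,t)$ reachable from $(m\tau,\tau)$, including the prior itself, we have
\begin{align}
\label{condA}
E_{\gamma,t}\left[(X-\mu(\theta))\,u_X(\theta)\right]&\geq0,\\
\label{condB}
\Cov_{\gamma,t}(k,h_t)&\geq0,
\end{align}
where $k$ is defined by (\ref{kdef}) at that state. Then $J''(\tau)\geq0$.
\end{lemma}
\begin{proof}
We show that $\Cov_{\gamma,t}(u,g_t)\geq0$ at every reachable state, by induction on the number of remaining stages. With no stage remaining $u=0$, and (\ref{rec2}) preserves the claim. Suppose arm 1 is pulled. Drop the subscript $(\gamma,t)$, and write $\Cov_X$ for $\Cov_{\gamma+X,t+1}$. Since $g_t=g_{t+1}-(\mu-m)/\{t(t+1)\}$, equation (\ref{decomp}) becomes
$$\Cov(u,g_t)=E\,\Cov_X(u_X,g_{t+1})+\Cov(k,h_t)+\frac{t\,\Cov(k,\mu)-E\,\Cov_X(u_X,\mu)}{t(t+1)}.$$
The first two terms are nonnegative by the induction hypothesis and (\ref{condB}). For the third, let $m_X=(\gamma+X)/(t+1)$, so that $tm_X-\gamma=X-m_X$. As the second term of (\ref{kdef}) is increasing,
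$$t\,\Cov(k,\mu)\geq t\,\Cov\left(W'(\gamma+X),\mu(\theta)\right)=E\left[(X-m_X)W'(\gamma+X)\right].$$
Given $X$, the means of $\mu(\theta)$ and $u_X(\theta)$ are $m_X$ and $W'(\gamma+X)$. The right side therefore equals
$$E\left[(X-\mu(\theta))u_X(\theta)\right]+E\,\Cov_X(u_X,\mu),$$
and the third term is nonnegative by (\ref{condA}).
\end{proof}

We shall use one fact about the digamma function $\Psi$: for $x>0$,
\begin{equation}
\label{digamma}
x\Psi'(x+1)=\int_0^\infty e^{-s}\frac{s/x}{e^{s/x}-1}\dd s\quad\mbox{is increasing and at most }1.
\end{equation}
This holds because $y/(e^y-1)$ decreases from $1$ on $(0,\infty)$.

Now let arm 1 be Bernoulli. Write $p=\mu(\theta)$ and $q=1-p$, so that $\mu'=pq$. Under the $(\gamma,t)$ prior, $p$ is ${\rm Beta}(\alpha,\beta)$ with $\alpha=\gamma$ and $\beta=t-\gamma$. Let $\pi_1$ and $\pi_0$ be the posterior densities after a success and a failure, so that $\pi_1/\pi_0$ is a positive multiple of $p/q$. Since $G_\gamma$ is affine in $p$, its transform is constant, and (\ref{rec1}) reads
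\begin{equation}
\label{recB}
u={\rm constant}+pu_1+qu_0.
\end{equation}
Applying (\ref{mimic}) at the two posteriors, with $z=1$ and $z=-1$, we get
\begin{equation}
\label{mimicB}
\int u_0\pi_1\leq W(\gamma+1)-W(\gamma)\leq\int u_1\pi_0.
\end{equation}
To verify (\ref{condA}) we need a version of Proposition~\ref{prop:cov} for certain test functions that are not monotone. Its proof adapts an idea from the proof of Theorem 3 in Yu (2011), where each posterior is mixed with the other.

\begin{lemma}
\label{lem:bern}
In the Bernoulli case, let $g$ be integrable with $E_{\gamma,t}\,g=0$. If $g/p$ is increasing, or if $g/q$ is increasing, then $E_{\gamma,t}[ug]\geq0$.
\end{lemma}
\begin{proof}
We use induction on the number of remaining stages, and again only a pull of arm 1 needs attention. The function $g$ has mean zero and changes sign at most once, from $-$ to $+$. Hence $\kappa=E_{\gamma,t}[pg]=-E_{\gamma,t}[qg]$ is nonnegative. Define
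$$g^{(1)}=g-\frac{t\kappa}{\alpha}\,\frac{\pi_0}{\pi_1},\qquad g^{(0)}=g+\frac{t\kappa}{\beta}\,\frac{\pi_1}{\pi_0}.$$
Then $\int g^{(i)}\pi_i=0$ for $i=0,1$. Each of $-q/p$ and $p/q$ remains increasing after division by $p$ or by $q$, so $g^{(1)}$ and $g^{(0)}$ inherit the monotonicity assumption on $g$. By (\ref{recB}),
$$E_{\gamma,t}[ug]=\frac{\alpha}{t}\int u_1g^{(1)}\pi_1+\frac{\beta}{t}\int u_0g^{(0)}\pi_0+\kappa\left(\int u_1\pi_0-\int u_0\pi_1\right).$$
This is nonnegative by the induction hypothesis and (\ref{mimicB}).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bern}]
Monotonicity is part of Theorem~\ref{thm:general}. For Bernoulli observations, Lemmas~\ref{lem:touch} and \ref{lem:crit} reduce convexity to (\ref{condA}) and (\ref{condB}). We drop the subscript $(\gamma,t)$.

Let $\pi_*$ be the posterior density after one success and one failure. The left side of (\ref{condA}) is $E[pq(u_1-u_0)]=E[pq]\int(u_1-u_0)\pi_*$. Apply Lemma~\ref{lem:bern} to $u_0$ with $g=(\pi_1-\pi_*)/\pi_0$, and to $u_1$ with $g=(\pi_*-\pi_0)/\pi_1$. In the first case $g/p=c_1/q-c_2$, and in the second $g/q=c_3-c_4/p$, where the $c_i$ are positive constants; both are increasing. Together with (\ref{mimicB}) this gives
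$$\int u_0\pi_*\leq\int u_0\pi_1\leq\int u_1\pi_0\leq\int u_1\pi_*,$$
which proves (\ref{condA}).

The function $k$ is affine and increasing in $p$, so for (\ref{condB}) it is enough to show $\Cov(p,h_t)\geq0$. By (\ref{ibp}), $E(p-m)^2\geq{\rm Var}(p)=E[pq]/t$, and
$$t\,\Cov(p,h_t)=E\left[pq\left(\ell-\frac1t-\frac1{t+1}\right)+(p-m)^2\right]\geq E[pq]\left(\int\ell\,\pi_*-\frac1{t+1}\right).$$
Here $\ell=-m\log p-(1-m)\log q+c$ for a constant $c$. The last factor is therefore
$$Q(\alpha,\beta)=\Psi(\alpha+\beta+1)-m\Psi(\alpha+1)-(1-m)\Psi(\beta+1)+c.$$
At the initial point $(\alpha_0,\beta_0)=(m\tau,(1-m)\tau)$, the relation $\Psi(x+1)=\Psi(x)+1/x$ gives $Q=E_\tau\ell-1/\tau=0$. By (\ref{digamma}), $\partial Q/\partial\alpha\geq0$ wherever $\alpha/(\alpha+\beta)\geq m$, and $\partial Q/\partial\beta\geq0$ wherever $\alpha/(\alpha+\beta)\leq m$. Every reachable point has $\alpha\geq\alpha_0$ and $\beta\geq\beta_0$. To get there from $(\alpha_0,\beta_0)$, move outward along the ray $\alpha/(\alpha+\beta)=m$ until one coordinate attains its target, and then increase the other coordinate. Along this path $Q$ increases. Hence $Q(\alpha,\beta)\geq0$, which proves (\ref{condB}) and settles the Bernoulli case.

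For binomial observations with $N$ trials, the $(\gamma,\tau)$ prior makes the success probability ${\rm Beta}(\gamma,N\tau-\gamma)$. Regard a pull of arm 1 as $N$ consecutive compulsory Bernoulli observations that share one discount factor. The arguments for Proposition~\ref{prop:cov} and Lemmas~\ref{lem:crit} and \ref{lem:bern} apply to this problem, by induction on the largest possible number of remaining observations. Indeed, (\ref{rec2}) and (\ref{rec1}) are unchanged, and (\ref{mimic}) holds because the admissible continuations do not depend on the outcomes of earlier trials. The value is thus convex in $N\tau$, and hence in $\tau$.

For Poisson observations, fix $m$ and $\tau$ and compare with the binomial arm that has the same prior mean and weight, with $N>m$. Let $P$ and $P_N$ be the joint probability functions of the first $n$ observations in the two models. For $x=(x_1,\ldots,x_n)$, $s=\sum_i x_i$ and $\gamma=m\tau$,
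$$P_N(x)=\frac{B(\gamma+s,\,N(\tau+n)-\gamma-s)}{B(\gamma,\,N\tau-\gamma)}\prod_i\binom{N}{x_i}\longrightarrow\frac{\Gamma(\gamma+s)\,\tau^\gamma}{\Gamma(\gamma)(\tau+n)^{\gamma+s}\prod_i x_i!}=P(x)$$
as $N\to\infty$. Since $1+s$ has mean $1+nm$ under each of these laws, Scheff\'e's lemma gives $\sum_x(1+s)|P_N(x)-P(x)|\to0$. Given $x$, the expected payoff of any strategy is bounded in absolute value by a fixed multiple of $1+s$. Expected payoffs therefore converge uniformly over strategies. So the Poisson value is a pointwise limit of convex functions of $\tau$.
\end{proof}

\section{Exponential and normal bandits with general discounting}
The exponential case is another application of Lemma~\ref{lem:crit}. The normal case has a short direct proof by rescaling, in the spirit of Yao (2006).

\begin{theorem}
\label{thm:exp}
If arm 1 has exponential observations, or normal observations with known variance, then $v(\tau)$ is decreasing and convex in $\tau$ for any number of arms and any $A_n$.
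\end{theorem}
\begin{proof}
In the exponential case $f(x|\theta)=-\theta e^{\theta x}$ for $x>0$ and $\theta<0$. Under the $(\gamma,t)$ prior, $-\theta$ has a gamma distribution with shape $t+1$ and rate $\gamma$. By (\ref{mimic}) and the convexity of $W$, for $z>0$,
$$E_{\gamma+x+z,t+1}\,u_x\leq\frac{W(\gamma+x+z)-W(\gamma+x)}{z}\leq W'(\gamma+x+z).$$
We have $\mu(\theta)f(x|\theta)=\int_0^\infty f(x+z|\theta)\dd z$. With $f(x)$ the marginal density of $X$, it follows that
\begin{align*}
E_{\gamma,t}[\mu(\theta)u_X(\theta)]&=\int_0^\infty\!\!\int_0^\infty f(x+z)\,E_{\gamma+x+z,t+1}\,u_x\dd z\dd x\\
&\leq\int_0^\infty sf(s)W'(\gamma+s)\dd s=E_{\gamma,t}[Xu_X(\theta)].
\end{align*}
This proves (\ref{condA}).

For (\ref{condB}) we first compute $k$. The function
$$\phi(x)=\int_1^\infty W'((\gamma+x)s)\,s^{-t-1}\dd s=(\gamma+x)^t\int_{\gamma+x}^\infty W'(s)\,s^{-t-1}\dd s$$
is bounded and increasing, and $t\phi(x)-(\gamma+x)\phi'(x)=W'(\gamma+x)$ almost everywhere. With $\Phi(x)=\int_0^x\phi$, this integrates to $(t+1)\Phi(x)-(\gamma+x)\phi(x)=W(\gamma+x)-c$ for a constant $c$. Let $\eta(\theta)=E[\phi(X)|\theta]$. Using $\eta'(\theta)=E[(X-\mu)\phi(X)|\theta]$ and $\mu\eta=E[\Phi(X)|\theta]$, we find
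$$(t\mu-\gamma)\eta-\eta'=G_\gamma-c.$$
Multiply by $\pi_{\gamma,t}$ and integrate. Since $\eta$ is bounded, we get $c=E_{\gamma,t}G_\gamma$ and $\eta=S_{\gamma,t}G_\gamma$. Thus $k(\theta)$ is the conditional mean of the bounded increasing function $W'(\gamma+X)+\phi(X)$. As $P(X>y|\theta)=e^{\theta y}$, the function $k$ is a constant plus a positive mixture of the functions $e^{\theta y}$, $y>0$. The covariance of $e^{\theta y}$ and $h_t$ has the sign of $E_{\gamma+y,t}h_t-E_{\gamma,t}h_t$. Hence (\ref{condB}) follows once we show that $E_{\gamma,t}h_t$ increases in $\gamma$ for each $t\geq\tau$.

Put $z=\gamma/(mt)$. Up to an additive constant $\ell=-\log(-\theta)-m\theta$, and the constant is determined by $E_\tau\ell=1/\tau$. This gives
$$E_{\gamma,t}\,\ell=\log z+\frac{t+1}{tz}-1+b,\qquad b=\log\frac t\tau-\Psi(t+1)+\Psi(\tau+1),$$
where $b\geq0$ by (\ref{digamma}). By (\ref{ibp}), $E_{\gamma,t}\,g_t=(\gamma/t-m)E_{\gamma,t}\,\ell$, so that
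$$\frac1mE_{\gamma,t}\,h_t=(z-1)\left(\log z+\frac{t+1}{tz}-1+b\right)-\frac{z}{t+1}.$$
Using $\log z\geq1-1/z$, we see that the derivative in $z$ is
$$b+\log z-\frac1z+\frac{t+1}{tz^2}-\frac1{t+1}\geq\frac{t+1}{t}\left(\frac1z-\frac{t}{t+1}\right)^2\geq0.$$
This proves (\ref{condB}), and Lemmas~\ref{lem:touch} and \ref{lem:crit} settle the exponential case.

In the normal case we may take the variance to be $1$. Let $\xi_j$ be the standardized prediction error of the $j$th observation from arm 1. For every $\tau$, the $\xi_j$ are independent ${\rm N}(0,1)$ variables, independent of the other arms, and they generate the same filtration as the observations from arm 1. After $j$ such observations the posterior mean is
$$m+\sum_{i\leq j}s_i\xi_i,\qquad s_i=\{(\tau+i-1)(\tau+i)\}^{-1/2}.$$
In the expected payoff, each observation from arm 1 may be replaced by the posterior mean just before it is taken. If strategies are expressed in terms of the $\xi_j$, then each has an expected payoff that is affine in $(s_1,\ldots,s_n)$, with coefficients free of $\tau$. The supremum is a convex function on $\mathbf{R}^n$. It is even in each $s_i$, as one sees on replacing $\xi_i$ by $-\xi_i$, and hence increasing in each $s_i\geq0$. Since each $s_i$ is convex in $\tau$, so is $v$.
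\end{proof}

\section{Sharpness}
One might hope for more than convexity in $\tau$, for instance convexity in $\sqrt\tau$ or in $\log(1+\tau)$. Proposition~\ref{prop:sharp} excludes every such improvement of Theorems~\ref{thm:two} and \ref{thm:bern}, already in the most classical case.

\begin{proposition}
\label{prop:sharp}
Let $\phi$ be continuous and strictly increasing on $(0,\infty)$. Consider bandits with uniform discounting in which arm 1 is Bernoulli and arm 2 pays a known constant $\lambda\in(0,1)$. Then $v(\tau)$ is a convex function of $\phi(\tau)$ for all $m$, $\lambda$ and $n$ if and only if $\phi$ is convex.
\end{proposition}
\begin{proof}
If $\phi$ is convex, then $\phi^{-1}$ is concave, and $v\circ\phi^{-1}$ is convex by Theorem~\ref{thm:two}. For the converse, note that as $n\to\infty$,
$$v(\tau)/n\to E_\tau\max\{p,\lambda\}=m+\lambda-E_\tau\min\{p,\lambda\}.$$
The limit is an upper bound for every $n$, and it is approached by pulling arm 1 about $\sqrt n$ times and then keeping to the arm that appears better. By dominated convergence,
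$$\lim_{m\downarrow0}\frac1mE_\tau\min\{p,\lambda\}=\tau\int_0^1\min\{1,\lambda/p\}(1-p)^{\tau-1}\dd p,$$
and the right side is asymptotic to $\tau\lambda\log(1/\lambda)$ as $\lambda\downarrow0$. Convexity in $\phi(\tau)$ is preserved by adding constants, multiplying by positive constants and taking pointwise limits. Hence $-\tau$ is a convex function of $\phi(\tau)$. That is, $\phi^{-1}$ is concave and $\phi$ is convex.
\end{proof}

The restriction to one parameter is also essential, even for monotonicity. For a family on $\mathbf{R}^2$ the conjugate prior is defined by the same formula, with $\gamma\theta$ read as an inner product, and the posterior mean is still $(\gamma+x)/(\tau+1)$ (Diaconis and Ylvisaker 1979).

\begin{proposition}
There is a two-parameter exponential family on four points of $\mathbf{R}^2$ with the following property. If arm 1 has prior mean $(0,0)$ and pays the first coordinate of its observation, arm 2 pays $0$, and $A_2=(1,1)$, then the value is not a decreasing function of $\tau$.
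\end{proposition}
\begin{proof}
Let $\nu$ put mass $\rho\geq1$ at each of $(\pm1,0)$ and mass $1$ at each of $(0,\pm1)$. The prior density of $\theta=(s,t)$ is proportional to $(\rho\cosh s+\cosh t)^{-\tau}$. By symmetry the value is $(1-P_0)/\{2(\tau+1)\}$, where
$$P_0=\frac{\iint\cosh t\,(\rho\cosh s+\cosh t)^{-\tau-1}\dd s\dd t}{\iint(\rho\cosh s+\cosh t)^{-\tau}\dd s\dd t}$$
is the probability that the first coordinate is zero. Bounding $\cosh t$ below by $|\sinh t|$ inside the parentheses shows that the numerator is at most $2\tau^{-1}\rho^{-\tau}\int(\cosh s)^{-\tau}\dd s$. By monotone convergence, $\rho^\tau$ times the denominator tends to infinity with $\rho$. So the value at $\tau=1/2$ tends to $1/3$, and we can fix $\rho$ such that it exceeds $1/4$.

Now replace $(s,t)$ by $(s/\tau,t/\tau)$ in both integrals and let $\tau\downarrow0$. The two integrands are at most $2e^{-\max\{|s|,|t|\}}$. They converge almost everywhere to $1\{|t|>|s|\}e^{-\max\{|s|,|t|\}}$ and $e^{-\max\{|s|,|t|\}}$, respectively. Hence $P_0\to1/2$, and the value tends to $1/4$.
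\end{proof}

\section{Discussion}
One case is not settled by our results. For a general exponential family, combined with a discount sequence that is not decreasing or with three or more arms and non-geometric discounting, we have proved convexity only in $\tau^3$. We conjecture that $v$ is convex in $\tau$ here as well. By (\ref{derivs}) and Lemma~\ref{lem:touch}, it would suffice to show
$$\Cov_\tau\left(u,\,U'(U-E_\tau U)\right)\geq0$$
for the optimal strategy. Lemma~\ref{lem:crit} reduces this to two one-step inequalities, but our verification of them uses the form of the family, and we do not claim that they hold in general.

\end{document}
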